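# Probabilities of Causation along a Dose–Response Curve: Sharp Bounds from Combined Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian and Pearl (2000) combined experimental and observational data to bound the probabilities of causation for a binary treatment and outcome, and showed that monotonicity identifies them. Their assumption-free bounds have recently been extended to multi-valued variables. Under monotonicity, the general case has been accessible only through a linear program of exponential size. We prove one theorem that covers both cases, with arbitrary confounding. It gives explicit sharp bounds whenever response types are paths in an acyclic graph whose edge probabilities are known from experiments, and the query is a path segment. The bounds are computable in polynomial time. For monotone response with any number of doses and outcome levels, we obtain all testable implications and sharp bounds on the probabilities of necessity and sufficiency for every pair of tested doses.

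## 1 Introduction

Questions of attribution often concern amounts. A worker who received a high dose of a chemical and developed a moderate illness may ask whether a lower dose would have left her healthier. A trial at several doses and a survey of workers may both be available. It may also be agreed that a larger dose never helps anyone. The problem is to determine what these three sources imply together.

For binary variables, Tian and Pearl (2000) settled this problem, building on Pearl (1999). They gave sharp bounds without assumptions (their Eqs. (15)–(18)), a complete test of monotonicity (their Eq. (29)), and identification under monotonicity (their Theorem 3).

Later work has followed two lines. Without assumptions, Li and Pearl (2024) and Shu, Wang and Li (2025) bounded conjunctions of counterfactuals for multi-valued variables. Shu and Li (2026) proved the latter bounds sharp, using a minimum-cut argument for the lower bound. With monotonicity, Zhang et al. (2024) treated a binary treatment and an ordinal outcome. For n treatments and m outcome levels, Hashimoto, Kawakami and Tian (2026) characterized sharp bounds by a linear program with $nm^n$ variables. Their program accepts many assumptions and any linear query, but gives no formula for the bounds.

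This paper joins the two lines. Theorem 2 gives sharp bounds for every *response graph*. The settings of Tian and Pearl's assumption-free bounds and of Shu and Li's theorem correspond to one simple family of graphs. Other graphs express monotone response (Manski, 1997), bounded harm between successive doses, or a response with a known peak. Theorem 3 specializes the result to monotonicity, where the observed dose may even take values that the trial never tested. Section 4 gives data for which the assumption-free interval is $[0,1]$, dichotomizing the trial's outcome also leaves $[0,1]$ under monotonicity, and the new bounds give exactly 1.

Representing latent types by paths with known edge flows is an idea from random utility theory (Fiorini, 2004). Khan et al. (2022) found the least weight that a path segment must receive in a decomposition of a flow. In our language, that is the lower bound from experiments alone. The new difficulty is that the survey reveals one point of each individual's path, selected in a way that may depend on the whole path.

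## 2 Probabilities of Causation and Response Graphs: Definitions

Let $X$ be a treatment and $Y\in\{1,\dots,m\}$ an outcome. The potential outcomes $Y_x$ satisfy consistency, $Y=Y_X$. A trial gives the distribution of $Y_i:=Y_{x_i}$ for $i=1,\dots,n$. An observational study of the same population gives the distribution of $(X,Y)$. Nothing is assumed about how $X$ is chosen.

**Definition 1** (*Probabilities of causation*). For doses $x_a<x_b$ and conditioning events of positive probability,

$$PN=P(Y_a<y\mid X=x_b,Y=y),\qquad PS=P(Y_b>y\mid X=x_a,Y=y).$$

The multi-valued form of the probability of necessity and sufficiency, PNS, is $P(Y_1=y_1,\dots,Y_n=y_n)$.

**Definition 2** (*Response graph*). A response graph is a finite directed acyclic graph with a source $s$, a sink $t$, a set $V$ of other vertices, and no edge from $s$ to $t$. It comes with a map sending each value of $(X,Y)$ to a vertex $W\in V$. The *data* are a nonnegative unit flow $f$ from $s$ to $t$ and the distribution of $(X,Y)$.

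A *model* is a joint distribution of $(X,Y)$ and a directed $s$–$t$ path $\Pi$ such that $(X,Y)$ has the given distribution, $W$ lies on $\Pi$, and $P(e\in\Pi)=f(e)$ for every edge $e$.

The path is the individual's response type, and the requirement $W\in\Pi$ is consistency. The graph is not a causal diagram. Bounds are *sharp* if every value between them is attained by a model. Mixtures of models are models, so it suffices to attain the endpoints.

Many assumptions have this form. Suppose $X\in\{x_1,\dots,x_n\}$. Form a layer of vertices $(i,y)$ for each $i$, and send $(x_i,y)$ to $(i,y)$. Join $s$ to the first layer and the last layer to $t$. Join each layer to the next by an oriented forest, possibly through auxiliary vertices. Paths then correspond one-to-one to the response types in which each $(i+1,Y_{i+1})$ is reachable from $(i,Y_i)$.

The trial determines $f$ in such a graph. Indeed, deleting an edge splits its tree in two, and the flow on that edge is the net probability supplied to the part containing its tail. Three useful links are the following.

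- A single hub between the layers imposes no restriction.
- A chain of hubs $1\to\dots\to m$, with $(i,y)$ feeding hub $g(y)$ and hub $y'$ feeding $(i+1,y')$, imposes $Y_{i+1}\ge g(Y_i)$. Reversing the chain reverses the inequality.
- A zigzag imposes $Y_{i+1}-Y_i\in\{0,1\}$.

Different links may be used at different doses.

## 3 Bounds and Conditions of Compatibility

### 3.1 Flow formulation

For $D\subseteq V$, let $\delta^-D$ and $\delta^+D$ be the sets of edges entering and leaving $D$. A function evaluated at a set denotes the sum over that set. Put $\mu(v)=P(W=v)$, and define the *slack*

$$\Delta(D)=f(\delta^-D)-\mu(D)=f(\delta^+D)-\mu(D).\tag{1}$$

This is a linear function of the data. A *run* of a path in $D$ is a maximal sequence of consecutive vertices of the path that lie in $D$. If $R(D)$ counts the runs of $\Pi$, then every model satisfies

$$\Delta(D)=E\big[R(D)-\mathbf 1\{W\in D\}\big],\tag{2}$$

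and the integrand is nonnegative.

Call a function $\sigma$ on the edges *admissible* if

$$0\le\sigma\le f,\qquad \sigma(\delta^-v)-\sigma(\delta^+v)=\mu(v)\quad(v\in V),\tag{3}$$

and write $\tau=f-\sigma$. Summing over $V$ shows that $\sigma=f$ on the edges leaving $s$ and $\sigma=0$ on those entering $t$. Summing over $D$ gives

$$\Delta(D)=\sigma(\delta^+D)+\tau(\delta^-D).\tag{4}$$

Every model has an admissible flow, namely $\sigma(e)=P(\Pi\text{ uses }e\text{ before }W)$. Reversing all edges exchanges $\sigma$ and $\tau$. This is the symmetry invoked below.

We use three standard facts (see Ahuja, Magnanti and Orlin, 1993).

1. In a single-source network with capacities and nonnegative demands, the least total unmet demand is the maximum, over sets of non-source vertices, of demand minus entering capacity. The empty set is allowed. This is the max-flow min-cut theorem.
2. A feasible, capacitated minimum-cost flow problem with integer costs has integer optimal dual potentials.
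3. The difference of two flows with the same vertex balances is a positive combination of signed simple cycles, each agreeing with it in sign on the edges it uses.

Fix an event $\mathcal E$ determined by $(X,Y)$, and put $\eta(v)=P(W=v,\mathcal E)$. The next lemma turns flows into models.

**Lemma 1** (*Assembly*). *Let $\sigma$ be admissible. Take finitely many weighted directed paths, called early pieces, whose sum is at most $\sigma$, and late pieces whose sum is at most $\tau$. There is a model with flow $\sigma$ in which each piece is assigned a set of individuals with probability equal to its weight. These individuals traverse the piece, before $W$ if it is early and after $W$ if it is late. The pieces assigned to one individual are edge-disjoint.*

*At each vertex $v$, select early pieces ending at $v$, of total weight $\alpha$, and late pieces starting at $v$, of total weight $\beta$. In either of the following cases, both groups of individuals can be required to lie in $\{W=v\}\cap\mathcal E$:*

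*(i) $\alpha+\beta\le\eta(v)$, with the two groups disjoint;*

*(ii) $\alpha=\beta\le\eta(v)$, with the two groups identical.*

*These requirements can be imposed at all vertices simultaneously.*

*Proof.* Replace each piece by a new edge with the same endpoints, moving its weight from the old edges to the new one. The graph remains acyclic and the vertex balances are unchanged.

At $v$, the incoming $\sigma$-mass exceeds the outgoing $\sigma$-mass by $\mu(v)$. The outgoing $\tau$-mass exceeds the incoming $\tau$-mass by the same amount. Match $\mu(v)$ of the incoming $\sigma$-mass to outgoing $\tau$-mass. Label this matched mass with values of $(X,Y)$ according to the observed distribution on $\{W=v\}$. The choice of masses, their matching and the labels are all arbitrary, so (i) or (ii) can be arranged. Match the remaining mass $\sigma$ to $\sigma$ and $\tau$ to $\tau$.

After normalization, these matchings define a random walk from $s$ whose state is an edge and a colour, $\sigma$ or $\tau$. By induction in topological order, each state is visited with the prescribed probability. The walk starts in $\sigma$, ends in $\tau$, and switches exactly once. The label at the switch defines $(X,Y)$, and expanding the new edges gives $\Pi$. ∎

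**Theorem 1** (*Compatibility*). *A model exists if and only if $\Delta(D)\ge0$ for all $D\subseteq V$.*

*Proof.* Necessity follows from (2). Conversely, delete $t$ and apply Fact 1 with capacities $f$ and demands $\mu$. This gives an admissible flow, and Lemma 1 gives a model. ∎

From now on we assume that a model exists, except when testing compatibility.

**Definition 3** (*Covering cost*). Let $A$ and $B$ be disjoint sets of edges. A family $\mathcal D$ of subsets of $V$ *covers* an edge of $A$ if the edge leaves some member. It covers an edge of $B$ if the edge enters some member. Put

$$C(A,B)=\min_{\mathcal D}\Big\{\sum_{D\in\mathcal D}\Delta(D)+f(\text{edges of }A\cup B\text{ not covered by }\mathcal D)\Big\}.\tag{5}$$

**Lemma 2.** *$C(A,B)$ is the maximum of $\sigma(A)+\tau(B)$ over admissible $\sigma$.*

*Proof.* By (4), the cost of every family is at least $\sigma(A)+\tau(B)$.

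For the converse, let $w=\mathbf 1_A-\mathbf 1_B$. Given potentials $\lambda$ with $\lambda(s)=\lambda(t)=0$, write $d(e)=\lambda(\text{head of }e)-\lambda(\text{tail of }e)$. By duality and Fact 2, the maximum equals the minimum over integer $\lambda$ of

$$f(B)+\sum_e f(e)\,[w(e)+d(e)]^+-\sum_{v\in V}\lambda(v)\mu(v).$$

Adding 1 to $\lambda$ throughout $V$ raises the first sum by at most 1 and the second by exactly 1. We may therefore take $\lambda\ge0$. The sets $D_j=\{v:\lambda(v)\ge j\}$, for $j\ge1$, satisfy

$$\sum_j\Delta(D_j)=\sum_e f(e)[d(e)]^+-\sum_v\lambda(v)\mu(v).$$

The dual objective exceeds this quantity by $f(e)$ for each $e\in A$ with $d(e)\ge0$, and by $f(e)$ for each $e\in B$ with $d(e)\le0$. These are exactly the edges that the sets $D_j$ fail to cover. Repeated sets can be dropped because $\Delta\ge0$. ∎

### 3.2 Bounds in an arbitrary response graph

Let $\pi$ be a directed path with vertices $v_0,\dots,v_k\in V$, where $k\ge1$, and edges $e_j:v_{j-1}\to v_j$. By subdividing edges if necessary, assume that no other edge joins two vertices of $\pi$. We consider two queries.

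- **With evidence:** $Q=P(\pi\subseteq\Pi,\ \mathcal E)$, where $\mathcal E$ implies $W\in\pi$. Put $h(v_i)=\eta(v_i)$.
- **Without evidence:** $Q=P(\pi\subseteq\Pi)$. Here $\mathcal E$ is the sure event. Put $h(v_i)=\mu(v_i)$, except that $h(v_0)=\mu(v_0)+f(\delta^-v_0)$ and $h(v_k)=\mu(v_k)+f(\delta^+v_k)$.

Set $h=0$ off $\pi$, and let $N(D)$ be the number of runs of $\pi$ in $D$. The edges by which a path can join or abandon $\pi$ are

$$A_j=\delta^-v_j\setminus\{e_j\}\quad(1\le j\le k),\qquad B_j=\delta^+v_j\setminus\{e_{j+1}\}\quad(0\le j<k).$$

For $0\le l\le r\le k$, let $A_{lr}=A_1\cup\dots\cup A_r$ and $B_{lr}=B_l\cup\dots\cup B_{k-1}$. For the query without evidence, add $\delta^-v_0$ to $A_{lr}$ when $l=0$, and add $\delta^+v_k$ to $B_{lr}$ when $r=k$.

**Theorem 2** (*Sharp bounds*). *For either query, the sharp bounds are $L\le Q\le U$, where*

$$L=\max\Big\{0,\ \max_{0\le l\le r\le k}\Big[\sum_{i=l}^r h(v_i)-C(A_{lr},B_{lr})\Big]\Big\},\tag{6}$$

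$$U=\min\Big\{\min_j f(e_j),\ \min_{N(D)\ge1}\frac{\Delta(D)+h(D)}{N(D)},\ \min_{N(D)\ge2}\frac{\Delta(D)}{N(D)-1}\Big\}.\tag{7}$$

*For rational data, both can be computed in time polynomial in the size of the graph and the data.*

#### 3.2.1 Proof of the upper bound

For $0\le q\le\min_j f(e_j)$, the condition $q\le U$ is equivalent to

$$qN(D)\le\Delta(D)+\min\{q,h(D)\}\qquad\text{for all }D\subseteq V.\tag{8}$$

*Validity.* Clearly $Q\le f(e_j)$. If $\pi\subseteq\Pi$, then $R(D)\ge N(D)$. Hence (2) gives $QN(D)\le\Delta(D)+Q$. It remains to show that $QN(D)\le\Delta(D)+h(D)$.

With evidence, this follows from (2) and $P(W\in D,\mathcal E)=h(D)$. Without evidence, it follows from $h(D)\ge Q$ if $D$ contains $v_0$ or $v_k$. If $D$ contains neither, the runs of $\pi$ are whole runs of any $\Pi\supseteq\pi$, so $W\in D\setminus\pi$ forces an additional run. On $\{\pi\subseteq\Pi\}$, the integrand in (2) is then at least $N(D)-\mathbf 1\{W\in D\cap\pi\}$. This gives the inequality.

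*Attainment.* Let $q=U$ and $f'=f-q\mathbf 1_\pi$. Delete $t$ and use $f'$ as capacities. Add a vertex $s'$, an edge $s\to s'$ of capacity $q$, and edges $s'\to v_i$ of capacity $h(v_i)$. Give $v\in V$ the demand $\mu(v)+q\mathbf 1\{v=v_0\}$. By Fact 1, all demands can be met if and only if, for every $D$,

$$\mu(D)+q\mathbf 1\{v_0\in D\}\le f'(\delta^-D)+\min\{q,h(D)\}.$$

This is (8), because $N(D)=\mathbf 1\{v_0\in D\}+|\pi\cap\delta^-D|$.

Take such a flow. Let $\sigma'$ be its restriction to the original edges, and let $z_i$ be its value on $s'\to v_i$. The total demand $1+q$ saturates every edge out of $s$, so $\sum_i z_i=q$. Define

$$\sigma=\sigma'+\sum_i z_i\mathbf 1_{\{e_1,\dots,e_i\}},\qquad\text{so that}\qquad \tau=(f'-\sigma')+\sum_i z_i\mathbf 1_{\{e_{i+1},\dots,e_k\}}.$$

Then $\sigma$ is admissible, and the displayed sums supply early and late pieces. For $0<i<k$, join the two pieces at $v_i$ by Lemma 1(ii). For $i=0$ and $i=k$, the single nonempty piece is already all of $\pi$. With evidence, apply Lemma 1(i) to that piece; without evidence, impose nothing. The resulting groups are disjoint, since they traverse $e_1$ in different pieces. Thus $Q\ge\sum_i z_i=U$. ∎

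#### 3.2.2 Proof of the lower bound

Let $K_i=\{W=v_i\}\cap\mathcal E$. For the query without evidence, enlarge the two end classes:

$$K_0=\{v_0\in\Pi,\ W\text{ at or before }v_0\},\qquad K_k=\{v_k\in\Pi,\ W\text{ at or after }v_k\}.$$

The classes are disjoint, and their union contains the event of the query. Their probabilities are $\kappa_i=\eta(v_i)$, except that the enlarged classes have

$$\kappa_0=\mu(v_0)+\tau(\delta^-v_0),\qquad \kappa_k=\mu(v_k)+\sigma(\delta^+v_k).$$

Define the affine functions

$$\varphi_{lr}(\sigma)=\sum_{i=l}^r\kappa_i-\sum_{j=1}^r\sigma(A_j)-\sum_{j=l}^{k-1}\tau(B_j)=\sum_{i=l}^r h(v_i)-\sigma(A_{lr})-\tau(B_{lr}).\tag{9}$$

By (3), $\sigma(e_i)+\sigma(A_i)\ge\kappa_i+\sigma(e_{i+1})$ for $1\le i\le k$, with $\sigma(e_{k+1})$ read as zero. Summing shows that every admissible flow satisfies

$$\sum_{i=j}^{j'}\big(\kappa_i-\sigma(A_i)\big)\le\sigma(e_j)\qquad(1\le j\le j'\le k).\tag{10}$$

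**Lemma 3.** *Among models with a given admissible flow $\sigma$, the least value of $Q$ is $\max\{0,\max_{l\le r}\varphi_{lr}(\sigma)\}$.*

*Proof.* Consider an individual in $K_i$ whose path does not contain $\pi$. Follow the path backwards and forwards from $v_i$ until it departs from $\pi$. It must use an edge of some $A_j$ with $j\le i$ before $W$, or an edge of some $B_j$ with $j\ge i$ after $W$. The union bound gives $Q\ge\varphi_{lr}(\sigma)$.

For attainment, regard $\kappa_i$ as a demand at position $i$. Let a supply $\sigma(A_j)$ serve the positions $i\ge j$, and a supply $\tau(B_j)$ serve the positions $i\le j$. The supplies available to a nonempty set of positions depend only on its least and greatest elements. By max-flow min-cut, the least unmet demand is therefore the value stated in the lemma.

In an optimal allocation, let position $i$ receive $\alpha_i$ from supplies of the first kind and $\beta_i$ from those of the second. Then $\alpha_0=\beta_k=0$ and $\alpha_i+\beta_i\le\kappa_i$. We must check that this allocation can be routed along $\pi$.

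Put $\rho_{k+1}=0$ and $\rho_j=[\rho_{j+1}+\alpha_j-\sigma(A_j)]^+$. Unrolling the recursion gives

$$\rho_j=\max\Big\{0,\ \max_{j'\ge j}\sum_{i=j}^{j'}\big(\alpha_i-\sigma(A_i)\big)\Big\}.$$

The supply constraints give $\rho_1=0$, and (10) gives $\rho_j\le\sigma(e_j)$. Place $\rho_j$ on $e_j$. Distribute the amount $\rho_{j+1}+\alpha_j-\rho_j$, which lies in $[0,\sigma(A_j)]$, over $A_j$ without exceeding $\sigma$. This subflow splits into early pieces that begin with an edge of some $A_j$, with total weight $\alpha_i$ ending at $v_i$. Symmetrically, $\tau$ contains late pieces that end with an edge of some $B_j$, with total weight $\beta_i$ starting at $v_i$.

Apply Lemma 1(i) at each $v_i$ whose class was not enlarged. At an enlarged class, the individuals assigned to its pieces belong to the class automatically. In the resulting model, a mass of at least $\alpha_i+\beta_i$ in $K_i$ has a path that does not contain $\pi$. Hence $Q\le\sum_i(\kappa_i-\alpha_i-\beta_i)$, which is the unmet demand. ∎

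It remains to exchange the minimum over flows with the maximum over intervals. The minimax theorem would give only a mixture of intervals. The next lemma shows that one interval suffices.

**Lemma 4.** *If $M=\min_\sigma\max_{l\le r}\varphi_{lr}(\sigma)$ is positive, then $M=\min_\sigma\varphi_{lr}(\sigma)$ for some $l\le r$.*

*Proof.* Call an interval $[l,r]$ *tight* at $\sigma$ if $\varphi_{lr}(\sigma)=M$. Choose an optimal $\sigma$ with the fewest tight intervals.

*Step 1: there is a smallest tight interval.* Two tight intervals cannot be disjoint, since by (9) the interval spanning them would have value at least $2M$. For intersecting intervals $I$ and $J$, (9) gives $\varphi_I+\varphi_J=\varphi_{I\cap J}+\varphi_{I\cup J}$. Tight intervals are therefore closed under intersection. Let $[l,r]$ be the smallest one.

*Step 2: flow can be moved both ways near this interval.* For $1\le j\le r$, the sum $\sum_{i=j}^r(\kappa_i-\sigma(A_i))$ is positive. If $j>l$, it equals $\varphi_{lr}-\varphi_{l,j-1}$, which is positive by minimality. If $j\le l$, it is at least $\varphi_{lr}=M$. By (10), $\sigma(e_j)>0$ for all $j\le r$. Symmetrically, $\tau(e_j)>0$ for all $j>l$.

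Let $r^*\le k$ be largest with $\sigma(e_j)>0$ for all $j\le r^*$. Let $l^*\ge0$ be smallest with $\tau(e_j)>0$ for all $j>l^*$. Then $l^*\le l\le r\le r^*$. Put $H=\{v_{l^*},\dots,v_{r^*}\}$. Every edge inside $H$ belongs to $\pi$ and satisfies $0<\sigma<f$.

*Step 3: an improving cycle need leave $H$ at most once.* Suppose that $\sigma$ does not minimize $\varphi_{lr}$. By Fact 3, there is a cycle with signed incidence vector $\gamma$ such that, for small $\varepsilon>0$, the flow $\sigma+\varepsilon\gamma$ is admissible and has smaller $\varphi_{lr}$.

If the cycle meets $H$, cut it at its visits to $H$, and close each part by moving along $\pi$ inside $H$. Each closed part is a feasible direction by Step 2. Their incidence vectors sum to $\gamma$, since the added moves cancel. One of them therefore decreases $\varphi_{lr}$.

We may thus assume that the cycle takes at most one step from $H$ to its complement. The coefficients of $\sigma$ in (9) are integers, so $\varphi_{lr}$ falls by at least $\varepsilon$.

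*Step 4: no tight interval increases.* Let $[l',r']$ be tight. It contains $[l,r]$, and

$$\varphi_{l'r'}-\varphi_{lr}=\sum_{i=r+1}^{r'}\big(\kappa_i-\sigma(A_i)\big)+\sum_{i=l'}^{l-1}\big(\kappa_i-\tau(B_i)\big).\tag{11}$$

Consider first the terms with $v_i\in H$.

- The term $-\sigma(A_i)$ can increase only if the cycle leaves $v_i$ backwards along an edge of $A_i$.
- The term $-\tau(B_i)$ can increase only if it leaves $v_i$ forwards along an edge of $B_i$.
- A nonconstant $\kappa_0$ can increase only if it leaves $v_0$ backwards along $\delta^-v_0$. A nonconstant $\kappa_k$ can increase only if it leaves $v_k$ forwards along $\delta^+v_k$.

Next suppose $r'>r^*$, so that $\sigma(e_{r^*+1})=0$. The terms with $i>r^*$ sum to $\varphi_{l'r'}-\varphi_{l'r^*}$, which is nonnegative at $\sigma$ by tightness. At $\sigma+\varepsilon\gamma$, their sum is at most $\varepsilon\gamma(e_{r^*+1})$ by (10). So this sum increases by at most $\varepsilon$, and only if the cycle leaves $H$ along $e_{r^*+1}$. Symmetrically, the terms with $i<l^*$ increase in total by at most $\varepsilon$, and only if the cycle leaves $H$ backwards along $e_{l^*}$.

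Each possible increase of $\varepsilon$ has now been charged to a different step out of $H$. There is at most one such step. Hence (11) rises by at most $\varepsilon$, and $\varphi_{l'r'}$ does not rise.

For small $\varepsilon$, non-tight intervals remain below $M$, and $[l,r]$ ceases to be tight. This contradicts the choice of $\sigma$. ∎

Lemmas 3 and 4 give

$$\min Q=\max\Big\{0,\ \max_{l\le r}\min_\sigma\varphi_{lr}(\sigma)\Big\},$$

both sides being zero when $M\le0$. By (9) and Lemma 2, this is (6).

Computing $L$ takes $O(k^2)$ minimum-cost flows. The number $U$ is the largest $q$ for which the network in Section 3.2.1 is feasible, and this is a linear program of size linear in the graph. Theorem 2 follows. ∎

### 3.3 Bounds without restrictions on the response

Consider the conjunction $Y_1=y_1,\dots,Y_n=y_n$. Use vertices $u_0,\dots,u_n$, with edges $s\to u_0$ and $u_n\to t$. Join $u_{j-1}$ to $u_j$ by two routes. One passes through $g_j$ and carries $P(Y_j=y_j)$. The other passes through $g_j'$ and carries the remainder. Send $(x_j,y_j)$ to $g_j$, other observations at $x_j$ to $g_j'$, and observations at any other treatment to $u_0$.

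Consistency requires $\nu_j(y)=P(Y_j=y)-P(x_j,y)\ge0$. Given this, every model on the graph extends to one that matches the full experimental distributions. On $\{X\ne x_j\}$, draw $Y_j$ proportionally to $\nu_j$ among the values allowed by the route taken. Tested treatments outside the conjunction are handled in the same way, with all values allowed.

Let $\pi$ run from $u_0$ to $u_n$ through all the $g_j$. Observations off $\pi$ contradict the conjunction and can be removed from $\mathcal E$. Theorem 2 therefore handles every conjunction with every factual event, which includes the queries of Shu and Li (2026). Their fractional upper bounds

$$\frac1{|I|-1}\sum_{j\in I}\big[P(Y_j=y_j)-P(x_j,y_j)\big]$$

are the terms of (7) with $D=\{g_j:j\in I\}$.

For binary PNS, Tian and Pearl's four upper bounds come from the two edge probabilities, from $D=V$, and from $D=\{g_1,g_2\}$. Their three nonzero lower bounds come from the intervals consisting of $g_1$, of $g_2$, and of the segment from $g_1$ to $g_2$. The corresponding covers are drawn from $\{g_1'\}$ and $\{g_2'\}$.

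### 3.4 Bounds under monotonicity

**Definition 4** (*Monotonicity*). The response is monotone if $Y_x$ is nondecreasing in the real dose $x$ for every individual.

Let $x_1<\dots<x_n$ be the tested doses, and let $X$ have any distribution on the real line. Set $Y_0\equiv1$ and $Y_{n+1}\equiv m$.

The vertices are $(c,y)$, with $0\le c\le2n$ and $1\le y\le m$. Column $2i-1$ represents $x_i$. Column $2i$ represents the doses strictly between $x_i$ and $x_{i+1}$, where $x_0=-\infty$ and $x_{n+1}=\infty$. Horizontal edges point right, and even columns have vertical edges pointing up. Add $s\to(0,1)$ and $(2n,m)\to t$. The vertex $W$ is at level $Y$ in the column of $X$.

An individual's path passes through $(2i-1,Y_i)$ and climbs from $Y_i$ to $Y_{i+1}$ in column $2i$. Both edges at $(2i-1,y)$ therefore carry $P(Y_i=y)$. The vertical edge entering $(2i,y)$ carries

$$P(Y_{i+1}\ge y)-P(Y_i\ge y).\tag{12}$$

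Conversely, every model on this graph gives monotone potential outcomes. Read $Y_1,\dots,Y_n$ from the path. On $(x_i,x_{i+1})$, set $Y_x=Y$ if $X$ lies in that interval, and set $Y_x=Y_i$ otherwise.

**Definition 5** (*Band*). A band is a set $\{(c,y):c_1\le c\le c_2,\ \ell_c\le y\le u_c\}$, where $\ell_c\le u_c$ and both sequences are nondecreasing.

Fix $a<b$ and a level $y$ with $p=P(x_b,y)>0$. Let $\pi$ be the horizontal segment from $(2a-1,y)$ to $(2b-1,y)$, and let $S$ be the set of vertical edges entering it. Define two quantities:

- $\Delta^*$ is the least slack of a band from which an edge of $\pi$ leaves.
- $C^*$ is the cost (5) for $A=S$ and $B=\emptyset$, with the family restricted to bands.

**Theorem 3** (*Monotone response*).

*(a) The experimental and observational distributions are compatible with monotonicity if and only if the numbers (12) are nonnegative and every band has nonnegative slack.*

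*(b) In that case, the sharp bounds on the probability of necessity are*

$$\max\Big\{0,\ 1-\frac{\Delta^*}{p}\Big\}\le PN\le\min\Big\{1,\ \frac{C^*}{p}\Big\}.\tag{13}$$

*The sharp bounds on PS follow by reversing the orders of the doses and of the outcome levels.*

*(c) Theorem 2 gives sharp bounds on $P(Y_a=y_a,Y_{a+1}=y_{a+1},\dots,Y_b=y_b)$ for all $y_a\le\dots\le y_b$, and in particular on PNS.*

The proof uses a geometric lemma. Call $D$ *closed* if, whenever it contains $(c+1,y)$ and $(c,y+1)$, it also contains the *lower corner* $(c,y)$ and the *upper corner* $(c+1,y+1)$. Components refer to horizontal and vertical adjacency in the grid.

**Lemma 5.** *Every component of a closed set is a band.*

*Proof.* Take a shortest walk in the component between two of its vertices. Closedness permits exchanging consecutive right and down steps, and also consecutive left and up steps.

Suppose that the walk has two opposite steps, and choose a closest such pair. The steps between them all point in one perpendicular direction. One member of the pair can be moved past these steps and cancelled against the other, which contradicts minimality.

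Thus two vertices in one column are joined by a vertical segment, and each column section is an interval $[\ell_c,u_c]$. Consecutive sections overlap by connectedness. If $\ell_{c+1}<\ell_c$, the component contains $(c,\ell_c)$ and $(c+1,\ell_c-1)$. It then contains $(c,\ell_c-1)$, a contradiction. The argument for $u_c$ is symmetric. ∎

*Proof of Theorem 3.* Part (c) holds because the event specifies a path segment.

For (b), monotonicity makes $\{Y_a=Y_b=y\}$ the event $\pi\subseteq\Pi$. Hence $PN=1-Q/p$, where the evidence is $\{X=x_b,Y=y\}$ and $h$ is the mass $p$ at $v_k$.

*Compatibility and the lower bound.* Let $0\le q\le\min\{p,\min_jf(e_j)\}$ and $f'=f-q\mathbf 1_\pi$. Put

$$\Psi_q(D)=f'(\delta^+D)-\mu(D)=\Delta(D)-q\,|\pi\cap\delta^+D|.$$

Since $N(D)=|\pi\cap\delta^+D|+\mathbf 1\{v_k\in D\}$, condition (8) says that $\Psi_q\ge0$.

Adding a missing lower corner to $D$ creates no outgoing edge, so it does not raise $\Psi_q$. Adding a missing upper corner $v$ changes $\Psi_q$ by at most $f'(\delta^+v)-f'(\delta^-v)-\mu(v)$. This is nonpositive, because the flow difference is $q\le\mu(v_k)$ at $v_k$ and is at most zero elsewhere.

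A largest minimizer of $\Psi_q$ is therefore closed. The function $\Psi_q$ is additive over components. By Lemma 5, it is nonnegative everywhere if and only if it is nonnegative on bands.

For $q=0$, this argument uses only $f\ge0$, and Theorem 1 gives (a).

A band meets each row in an interval, so at most one edge of $\pi$ leaves it. Since $U\le p$, we obtain $U=\min\{p,\min_jf(e_j),\Delta^*\}$. The edge terms are the numbers $P(Y_i=y)$ for $a\le i\le b$. For $i<b$, such a term is at least the slack of the band $\{(2i-1,y)\}$. For $i=b$, it is at least $p$. Thus $U=\min\{p,\Delta^*\}$.

*The upper bound.* In (6), only intervals with $r=k$ can be positive, and $l=k$ is best. Hence $L=[p-C(S,\emptyset)]^+$. It suffices to show that $C^*=C(S,\emptyset)$ whenever $C(S,\emptyset)<p$.

Fix the number of members of an optimal family. Among optimal families with that many members, allowing repetitions, choose one of largest total size. No edge $e_j$ of $\pi$ leaves a member. Otherwise (4) would make the cost at least $\sigma(e_j)+\sigma(S)$ for any admissible $\sigma$, and this is at least $p$ by (10).

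Suppose that a member $D$ misses a lower corner $v$. Adding $v$ reduces its slack by at least the total flow from $D$ to $v$. Only the edges from $D$ to $v$ can become uncovered, so the cost does not rise.

Suppose that $D$ misses an upper corner $v$. Adding $v$ does not raise the slack. It could uncover an edge of $S$ only if $v$ were the head of that edge. But then the horizontal edge into $v$ would be an edge of $\pi$ leaving $D$, which has been excluded.

By maximality, every member is closed. Replacing each member by its components preserves the cost and gives a family of bands. ∎

With a binary outcome, the optimization over bands can be carried out by hand. Write $y$ for the upper level, $y'$ for the lower level, and $F_i=P(Y_i=y)$.

**Corollary 1.** *For a binary outcome under monotonicity, the sharp bounds are*

$$\frac1p\max\Big\{0,\ \max_{a\le i<b}\big[p+P(X\le x_i,y)-F_i\big]\Big\}\le PN,$$

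$$PN\le\frac1p\min\Big\{p,\ F_b-F_a,\ \min_{1\le j\le a}\big[1-F_j-P(X\ge x_j,y')\big]\Big\}.$$

*Proof.* Suppose that a band $D$ meets both rows. Every path visits it, and a path that leaves it vertically must re-enter. By (2),

$$\Delta(D)\ge1-\mu(D)+f(\text{vertical edges leaving }D).$$

Such a band costs at least as much as the edges it covers. If an edge of $\pi$ leaves it, then $v_k\notin D$ and $\Delta(D)\ge p$. It can therefore be ignored in both bounds.

Extending a band in the upper row to the left does not raise its slack. The prefix ending in column $2i-1$ has slack $F_i-P(X\le x_i,y)$. The prefix ending one column earlier has slack larger by $P(x_i,y)$, which for $i=b$ makes it at least $p$. This gives the lower bound.

Extending a band in the lower row to the right does not raise its slack or uncover an edge. A cover therefore needs at most one band, a suffix of that row. The suffix starting in column $2j-1$ has slack $1-F_j-P(X\ge x_j,y')$, and starting in column $2j$ is no better. The whole row has slack $P(y)\ge p$. For $j>a$, the uncovered edges add $F_j-F_a$, so the total is at least the term for $j=a$. The empty family costs $F_b-F_a$. ∎

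When $X$ takes only the two tested values, both bounds equal $[P(y)-F_1]/p$. This is Tian and Pearl's identification formula.

### 3.5 Summary of results

**Table 1.** Sharp results from combined data, with no assumption on confounding.

| Restriction | Variables | Earlier result | This paper |
|---|---|---|---|
| None | Binary | Tian and Pearl's bounds | Case of Theorem 2 |
| None | Multi-valued | Shu and Li's bounds | Case of Theorem 2 |
| Monotonicity | Binary | Tian and Pearl's test and identification | Case of Theorem 3 |
| Monotonicity | Multi-valued | Exponential-size program | Theorem 3 |
| Any response graph | Multi-valued | Program over response types | Theorems 1 and 2 |

## 4 Example: Responsibility for an Excess Dose

A worker received the high dose $x_3$ and developed a moderate illness. The outcome levels are none (1), moderate (2) and severe (3). The court asks whether she would have been healthy at the permitted dose $x_1$, so the relevant quantity is $PN=P(Y_1<2\mid x_3,Y=2)$. Monotonicity is not disputed.

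**Table 2.** Hypothetical data, in percent. Trial columns give $P(Y_i=y)$ and survey columns give $P(x_i,y)$.

| Outcome | Trial $x_1$ | Trial $x_2$ | Trial $x_3$ | Survey $x_1$ | Survey $x_2$ | Survey $x_3$ |
|---|---|---|---|---|---|---|
| 1 | 50 | 40 | 20 | 10 | 10 | 10 |
| 2 | 30 | 30 | 30 | 20 | 20 | 10 |
| 3 | 20 | 30 | 50 | 0 | 10 | 10 |

These data are generated by ten equally likely individuals, whose types are written as $Y_1Y_2Y_3$:

- with $X=x_1$: 111, 222, 233;
- with $X=x_2$: 113, 122, 223, 333;
- with $X=x_3$: 111, 112, 333.

The band $D=\{(1,2),(2,2),(3,2)\}$ has slack

$$\Delta(D)=P(Y_1=2)+\big[P(Y_2\ge2)-P(Y_1\ge2)\big]-P(x_1,2)-P(x_2,2)=0.3+0.1-0.2-0.2=0.$$

An edge of $\pi$ leaves this band, so (13) gives $PN=1$. Everyone whose response curve enters the band is accounted for by the moderate cases observed at the two lower doses. The worker cannot be one of them.

Each of the following weaker analyses also permits $PN=0$, and hence the whole interval $[0,1]$.

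1. *Drop monotonicity.* Replace 223 by 123 and 112 by 212. Every entry of Table 2 is preserved.
2. *Keep monotonicity, but omit the middle arm or record only whether $Y=3$ in the trial.* Replace 223 by 123 and 112 by 222. Only the division of the middle arm between levels 1 and 2 changes.
3. *Keep monotonicity, but record only whether $Y\ge2$ in the trial.* Among those with $X=x_3$, replace 112 by 222 and 333 by 113.

## 5 Conclusion

Tian and Pearl's assumption-free bounds and their identification result under monotonicity are instances of one theorem. Its basic quantity is the slack of a region: the expected number of visits that the trial requires, less the probability that the survey places there. Slacks determine whether the two studies are compatible and give both sharp bounds. Under monotonicity, the test and the bounds on PN and PS need only regions lying between two nondecreasing curves.

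The formulas range over exponentially many sets, although they can be evaluated in polynomial time. They concern a single path segment or its complement, with evidence either absent or located on the segment. They do not give sharp bounds for arbitrary unions of segments, such as $P(Y_a=Y_b)$ for an ordinal outcome. Restrictions whose edge probabilities are not determined by the trial also lie outside their scope, as does sampling error.
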